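# Winner Determination in Random Combinatorial Markets: Lower Bounds from Sparse LWE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Without free disposal, finding a feasible allocation in a combinatorial auction is $\mathcal{NP}$-hard in the worst case. We ask whether it stays hard on the *uniform* benchmark, where each of $n$ bids names $\sigma$ of the $m$ items at random and $\sigma\ge3$ is fixed. Feasible allocations exist with high probability from $O(m\log m)$ bids on.

We prove lower bounds against all polynomial-time algorithms, assuming that $\sigma$-sparse learning with errors (LWE) in dimension $d$ is hard with $d^{\sigma/2-\delta}$ samples. If this holds for uniform coefficients, no feasible allocation can be found from $m^{\sigma/4-\epsilon}$ bids. If it holds for binary coefficients, none can be found from $m^{\sigma/2-\epsilon}$ bids.

*The second exponent is optimal.* For every constant $c>0$, we give an unconditional polynomial-time algorithm that needs only $cm^{\sigma/2}$ bids. With somewhat fewer bids it takes subexponential time, and that tradeoff is optimal under a subexponential form of the binary assumption.

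Under the binary assumption and for $\sigma\ge5$, we also show the following. The benchmark's reverse auction without free disposal cannot be approximated to a ratio $m^{\sigma/2-2-\epsilon}$. For $n\ge m^2\ln^2m$, its auction cannot be solved optimally even with free disposal. Finally, there are infeasible markets that cannot be told apart from feasible benchmark markets.

**Categories and Subject Descriptors**

F.2 [**Theory of computation**]: Analysis of algorithms and problem complexity; G.2.2 [**Discrete mathematics**]: Graph theory—*Hypergraphs*

## 1. INTRODUCTION

In some combinatorial markets nothing may be left over: every item must go to exactly one winning bid. Sandholm, Suri, Gilpin, and Levine [17] showed that finding such an allocation is $\mathcal{NP}$-hard. They then asked how often a market of random $\sigma$-item bids has one. They also timed a solver on such markets, which form the *uniform* benchmark [16]. Their hardness result leaves open that a better algorithm clears this benchmark quickly.

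The existence question is Shamir's problem on perfect matchings in random hypergraphs. Its threshold is of order $m\log m$ bids [10, 11], but the proofs give no efficient algorithm. Absorbing arguments, which are more constructive, stall near $m^{\sigma/2}$ bids [6]. Near-optimal algorithms are known for the related three-dimensional random assignment problem [7]. Computational gaps have been conjectured for the different task of recovering a planted matching [1, 19]. Lattice assumptions have given average-case hardness for number partitioning and perceptrons [18]. We know of no earlier reduction from a cryptographic problem to Shamir's problem.

In this paper we give two such reductions, from the two versions of sparse LWE in the literature [8, 3]. Under the binary version, they and our algorithm determine the exponent of the number of bids needed for efficient clearing. It is $\sigma/2$, although the exponent for existence is $1$.

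We first define the markets and the assumptions. We then prove the lower bounds, for feasibility and for prices. After that we give the algorithm, which shows that the bound for feasibility cannot be raised.

## 2. HARDNESS OF RANDOM MARKETS

In this section we show that an algorithm for clearing the benchmark would break sparse LWE.

### 2.1 Uniform Markets

Throughout, $\sigma\ge3$ is fixed, $m$ is a large multiple of $\sigma$, and implicit constants may depend on $\sigma$.

**Definition 1.** *The* uniform market $\mathcal U(m,n)$ *has $m$ items and $n$ bids $\langle S_j,p_j\rangle$. Each bundle $S_j$ is a uniformly random set of $\sigma$ items, each price $p_j$ is uniform in $[0,1]$, and all choices are independent. An* allocation *is a set of bids with disjoint bundles. It is* exact *if the bundles cover every item.*

Without free disposal, the feasible solutions of both the auction and the reverse auction are the exact allocations. The auction maximizes the total price and the reverse auction minimizes it. The auction with free disposal maximizes over all allocations.

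We take $n=n(m)$ to be polynomially bounded and computable in time polynomial in $m$. *With high probability* means with probability $1-o(1)$. In the lower bounds, an algorithm *finds* an object if it does so with probability at least $\gamma$, for some constant $\gamma>0$ and all large $m$. Algorithms may be randomized.

We use the theorem of Johansson, Kahn, and Vu [10] in the following form: *there is a constant $C_0$ such that $\mathcal U(m,\lceil C_0m\ln m\rceil)$ has an exact allocation with high probability.*

### 2.2 Sparse Learning with Errors

**Definition 2.** *In $\sigma$-sparse LWE with dimension $d$ and modulus $q$, a sample is a pair $(a_j,b_j)\in\mathbb Z_q^d\times\mathbb Z_q$. The vectors $a_j$ are independent, and each is zero outside a uniformly random set of $\sigma$ coordinates. On those coordinates its entries are independent and uniform in $\mathbb Z_q$ (the* uniform *version [8]) or all equal to 1 (the* binary *version [3]). The task is to distinguish two cases:*

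- real: *$b_j=\langle a_j,z\rangle+e_j$, for one uniform secret $z\in\mathbb Z_q^d$ and independent errors $e_j$;*
- random: *the $b_j$ are uniform and independent of everything else.*

Given a constant $\delta>0$, we let $q$ be the least prime above $d^{1+\delta}$. The errors are discrete Gaussian, with $\Pr[e_j=t]\propto\exp(-t^2/2\omega^2)$ and $\omega=d^{\delta/3}$. They have mean $0$, variance at most $\omega^2$, and Gaussian tails. Write
$$\kappa(\beta)=\sigma/2-\beta(\sigma/2-1).$$
Each of the following assumptions is made for every sufficiently small $\delta>0$.

- **Assumption U.** In the uniform version with $\lfloor d^{\sigma/2-\delta}\rfloor$ samples, every polynomial-time distinguisher has advantage $o(1)$.
- **Assumption B.** The same holds in the binary version.
- **Assumption B⁺.** For every $\beta\in(0,1)$, in the binary version with $\lfloor d^{\kappa(\beta)-\delta}\rfloor$ samples, every distinguisher with running time $\exp(d^\beta)$ has advantage $o(1)$.

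**Remark:** These exponents are the limits of the known spectral algorithms for sparse noisy parities [15]. Bangachev et al. [3] give low-degree evidence for the same tradeoff over $\mathbb Z_q$, for any distribution of the nonzero coefficients. Attacks on sparse LWE are studied in [8, 2], and we know of none that contradicts the assumptions. The particular modulus and noise are our choice. For constant $\sigma$, the assumptions are not consequences of the reductions from ordinary LWE in [8, 3].

Both of our reductions end with the standard dual attack on LWE [14].

LEMMA 2.1. *Suppose a procedure reads only $a_1,\dots,a_N$. Suppose that with probability at least $\gamma$ it outputs a nonzero $x\in\{-1,0,1\}^N$ that has at most $q^2/(64\omega^2)$ nonzero entries and satisfies $\sum_jx_ja_j=0$. Then the two cases can be distinguished with advantage $\gamma(1/4-1/q)$, with polynomial overhead.*

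PROOF. Accept if the procedure outputs such an $x$ and $\sum_jx_jb_j$ has a representative in $(-q/4,q/4)$. The output has the same distribution in both cases, so condition on it.

In the real case the sum equals $\sum_jx_je_j$. The errors are independent of $x$, so this has variance at most $q^2/64$. By Chebyshev's inequality we accept with probability at least $3/4$. In the random case the sum is uniform, and we accept with probability at most $1/2+1/q$. □

### 2.3 Lack of Free Disposal

An exact allocation is a short integer relation among the bundles. A single-unit bid has no place for a coefficient, however, so for the uniform version we create one item for each variable and coefficient. (A similar unit-vector encoding is described in [3].) The point that needs care is that the resulting bundles must be uniformly distributed.

THEOREM 2.2. *Under Assumption U, for every $\epsilon>0$ and $n\le m^{\sigma/4-\epsilon}$, no polynomial-time algorithm finds an exact allocation in $\mathcal U(m,n)$.*

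PROOF. Suppose one does. Take a small $\delta\le\epsilon/\sigma$, let $d$ be a multiple of $\sigma$, and put $m=dq$.

The items are the pairs $(v,c)\in\{1,\dots,d\}\times\mathbb Z_q$. Item $(v,c)$ stands for the vector with entry $c$ in coordinate $v$ and zeros elsewhere. For a bundle $S$, let $a(S)$ be the sum of the vectors of its items. Since $q$ is odd, the vectors of all $m$ items sum to zero.

Let $P$ be the distribution of $a(S)$ for a uniform bundle $S$, and let $Q$ be the distribution of an LWE coefficient vector. Consider a vector $a$ with $t\le\sigma$ nonzero entries. Then
$$Q(a)=\binom{d-t}{\sigma-t}\binom d\sigma^{-1}q^{-\sigma}\ \ge\ d^{-t}q^{-\sigma}.$$

Now count the bundles $S$ with $a(S)=a$ whose items involve exactly $\nu$ variables, where $t\le\nu\le\sigma$. There are at most $d^{\nu-t}$ choices of the variables and $O(1)$ choices of how many items each supplies. There are at most $q^{\sigma-\nu}$ choices of coefficients, because one coefficient per variable is forced. As $d\le q$, the total over all $\nu$ is $O(q^{\sigma-t})$. Dividing by $\binom m\sigma$ gives $P(a)=O(q^{-t}d^{-\sigma})$. Hence $P(a)\le RQ(a)$ for all $a$, with
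$$R=O\big((q/d)^\sigma\big)=O(d^{\sigma\delta}).$$

Keep sample $j$ with probability $P(a_j)/(RQ(a_j))$. If it is kept, give it a uniformly random bundle $S_j$ among those with $a(S_j)=a_j$, and a fresh price. This takes polynomial time, by listing all bundles. Each sample is kept with probability $1/R$, and the kept bundles are independent and uniform.

The expected number kept is $\Omega(d^{\sigma/2-4\epsilon/3})$. Since $m\le2d^{2+\delta}$, we have $n=O(d^{\sigma/2-7\epsilon/4})$. So with high probability at least $n$ samples are kept, and the first $n$ of them form $\mathcal U(m,n)$.

Run the algorithm on this market. If it returns an exact allocation, let $x$ be the indicator vector of the winning samples. Then $\sum_jx_ja_j$ is the sum of the vectors of all items, which is zero. The number of ones in $x$ is $m/\sigma\le dq\le q^2/(64\omega^2)$ for large $d$. No $b_j$ was read, so Lemma 2.1 contradicts Assumption U. □

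Theorem 2.2 already separates existence from efficient search when $\sigma\ge5$. The binary version doubles the exponent and covers every $\sigma\ge3$. Its subexponential form also shows that *allowing a polynomial number of items to be thrown away does not help.*

THEOREM 2.3. *Let $\epsilon>0$.*

*(a) Under Assumption B, if $n\le m^{\sigma/2-\epsilon}$, no polynomial-time algorithm finds an exact allocation in $\mathcal U(m,n)$.*

*(b) Under Assumption B⁺, if $0<\beta<1$ and $n\le m^{\kappa(\beta)-\epsilon}$, no algorithm with running time $\exp(m^\beta)$ finds an allocation in $\mathcal U(m,n)$ that leaves at most $m^\beta$ items unsold.*

PROOF. Put $r=0$ in (a) and $r=\lfloor m^\beta\rfloor$ in (b). Suppose an algorithm leaves at most $r$ items unsold with probability at least $\gamma$.

Take $d=m$, and regard the supports of the first $2n$ coefficient vectors as a pool of bundles. Run the algorithm $T=\lceil8(m+1)^r/\gamma\rceil$ times. Each run gets $n$ pool members, chosen and ordered independently at random, with fresh prices. Thus the input of each run has distribution $\mathcal U(m,n)$.

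With probability at least $\gamma/2$, the pool is such that each run succeeds with probability at least $\gamma/2$. The number of successes is then binomial with mean at least $4(m+1)^r$, so it exceeds $(m+1)^r$ with probability at least $1/2$. There are at most $(m+1)^r$ possible sets of unsold items. In that event, two successful runs leave the same items unsold.

A successful run accepts at least $m/(2\sigma)$ pool members. A later run receives all of them with probability at most $2^{-m/(2\sigma)}$. Since $T^22^{-m/(2\sigma)}=o(1)$, with high probability no two successful runs accept the same set.

So with probability at least $\gamma/4-o(1)$, we obtain two different allocations that cover the same items. The difference $x$ of their indicator vectors is nonzero and satisfies $\sum_jx_ja_j=0$. It has at most $2m/\sigma\le q^2/(64\omega^2)$ nonzero entries, so Lemma 2.1 gives a constant advantage.

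In (a), the distinguisher takes polynomial time, and $2n\le d^{\sigma/2-\delta}$ if $\delta\le\epsilon/2$. In (b), put $\beta'=\beta+\min\{\epsilon/\sigma,(1-\beta)/2\}$. The time is $\exp(O(m^\beta\ln m))\le\exp(d^{\beta'})$, and $2n\le d^{\kappa(\beta')-\delta}$ if $\delta\le\epsilon/4$. Each contradicts the corresponding assumption. □

### 2.4 Infeasible Markets That Look Uniform

An auctioneer might only want to be sure that the market can be cleared. The following example shows that even this is hard. It filters samples by their labels, as is done for continuous LWE in [4].

PROPOSITION 2.4. *Let $\epsilon>0$ and $n\le m^{\sigma/2-1-\epsilon}$. There is a polynomial-time samplable distribution of markets, with $m$ items and $n$ bids, that with high probability have no exact allocation. Under Assumption B, every polynomial-time algorithm has advantage $o(1)$ in distinguishing it from $\mathcal U(m,n)$.*

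PROOF. Take a small $\delta\le\epsilon/2$, and put $d=m$ and $w=\lfloor q/(m\ln m)\rfloor$. Given $\lfloor d^{\sigma/2-\delta}\rfloor$ binary samples, keep those with $b_j\in[-w,w]$ modulo $q$. Output the supports of the first $n$ kept samples, with fresh prices. If fewer than $n$ are kept, output $n$ bids on one bundle. Our distribution is the output on real samples.

On random samples, each is kept with probability $\Omega(1/(m\ln m))$, independently of its support. So that output is within statistical distance $o(1)$ of $\mathcal U(m,n)$, and indistinguishability follows from Assumption B.

On real samples, $w\ge\omega\ln m$ for large $m$, so with high probability all errors lie in $[-w,w]$. Every kept bundle $S$ then has $\sum_{i\in S}z_i\in[-2w,2w]$ modulo $q$. An exact allocation would force $\sum_{i=1}^mz_i\in[-2wm/\sigma,2wm/\sigma]$ modulo $q$. That sum is uniform, so this has probability $O(1/\ln m)$. □

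For $\sigma\ge5$ this range includes values of $n$ at which $\mathcal U(m,n)$ is feasible with high probability. Yet under Assumption B, a polynomial-time test that never calls an infeasible market feasible can confirm only a vanishing fraction of those markets.

### 2.5 Prices

Adding bids eventually makes feasibility easy. It does not make winner determination easy, because a good solution can use only the best-priced bids, and those form a sparse uniform market.

THEOREM 2.5. *Either make Assumption B with $\sigma\ge5$ and put $\tau=\sigma/2$, or make Assumption U with $\sigma\ge9$ and put $\tau=\sigma/4$. Let $0<\epsilon<\tau-2$.*

*(a) For every $n$, no polynomial-time algorithm finds an exact allocation in $\mathcal U(m,n)$ whose cost is within a factor $m^{\tau-2-\epsilon}$ of the minimum.*

*(b) For $n\ge m^2\ln^2m$, no polynomial-time algorithm finds a revenue-maximizing allocation in $\mathcal U(m,n)$, with or without free disposal.*

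PROOF. Let $N=\min\{n,\lfloor m^{\tau-\epsilon/2}\rfloor\}$. We use the supposed algorithm to find an exact allocation in $\mathcal U(m,N)$, which contradicts Theorem 2.2 or 2.3. In (a) this is immediate if $n=N$, so there we assume $n>N$.

Write $y_j=p_j$ in (a) and $y_j=1-p_j$ in (b). Add $n-N$ fresh bundles to the $N$ given ones, and draw $n$ new prices. Assign the $N$ smallest values of $y$ to the given bundles, and shuffle the bids. The result has distribution $\mathcal U(m,n)$.

Let $K=\lceil C_0m\ln m\rceil$. With high probability, the $K$ bids with the smallest $y$ all have $y\le2K/n$, and by [10] they contain an exact allocation. Its total $y$ is at most
$$Y=\frac{2Km}{\sigma n}=O\Big(\frac{m^2\ln m}n\Big).$$
Also with high probability, at most $N$ bids have $y<N/(2n)$. Then every added bid has $y\ge N/(2n)$.

In (a), the algorithm's allocation costs at most $m^{\tau-2-\epsilon}Y<N/(2n)$. So it uses no added bid.

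In (b) we have $Y<1$, so the exact allocation above earns more than $m/\sigma-1$. An allocation that is not exact has at most $m/\sigma-1$ bids, and therefore earns less. So every optimal allocation is exact, and its total $y$ is at most $Y<N/(2n)$. Again it uses no added bid. □

With free disposal, the greedy algorithm approximates this reverse auction to a ratio $1+\ln\sigma$ [17]. *So under the hypotheses of Theorem 2.5, removing free disposal turns a constant ratio into a polynomial one, even on random instances.*

## 3. CLEARING AT THE THRESHOLD

We now show that the exponent in Theorem 2.3(a) cannot be improved, and that the same holds for Theorem 2.3(b) when $\beta\le1/20$. Nothing in this section needs a hardness assumption.

### 3.1 The Algorithm

The algorithm builds groups of items that can leave any one of several items uncovered. It then matches the groups greedily, saving the most flexible ones for last. This plan is Krivelevich's for triangle factors [12], and we use depth-first search as in [13]. The new ingredient is a switch of arbitrary length $h$. Long switches come in so many shapes that they survive below $m^{\sigma/2}$ bids, much as long even covers do [5].

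**Definition 3.** *Let $g=(\sigma-2)h$, and split $\{1,\dots,g\}$ into consecutive blocks $I_1,\dots,I_h$ of size $\sigma-2$. A* switch *from $v_0$ to $v_{2h}$ consists of* links *$v_0,\dots,v_{2h}$ and* free items *$w_1,\dots,w_g$, all distinct, and a permutation $\pi$ of $\{1,\dots,g\}$. For $1\le i\le h$, its bundles in positions $2i-1$ and $2i$ are*
$$\{v_{2i-2},v_{2i-1}\}\cup\{w_t:t\in I_i\}\qquad\text{and}\qquad\{v_{2i-1},v_{2i}\}\cup\{w_{\pi(t)}:t\in I_i\}.$$
*Its* interior *is the set of its $\sigma h-1$ items other than $v_0$ and $v_{2h}$.*

The $2h$ bundles are distinct. The odd ones partition the interior together with $v_0$, and the even ones partition the interior together with $v_{2h}$.

A *chain* is a sequence of distinct items, called *terminals*, with a switch from each to the next. The interiors are disjoint from each other and from the terminals. *A chain can cover all of its items except any one chosen terminal:* take the odd bundles of the switches before that terminal and the even bundles of those after it. A single item is a chain with one terminal. The number of items in any chain is $1$ modulo $\sigma$.

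Let $1\le h\le m^{1/20}$, let $C$ be a large constant, and put
$$n_0=\big\lceil C\,m^{\sigma/2}h^{1-\sigma/2}\ln(2h)\big\rceil,\qquad L=\Big\lfloor\frac m{8\sigma h^3}\Big\rfloor.$$
The algorithm uses two disjoint batches of bids, whose sizes are independent Poisson variables with mean $n_0/3$. With high probability this takes at most $n_0$ bids, so in the analysis we may treat the supply of bids as unlimited. Each bundle then occurs in each batch independently, with probability
$$\phi=1-\exp\Big(-n_0\Big/3\tbinom m\sigma\Big)\ \ge\ n_0/m^\sigma.$$

Put $\Lambda=2(8\sigma^2)^{\sigma-1}\ln m/\phi$. For $0\le i\le R$, let
$$k_i=4\sigma^2\,2^{R-i},\qquad t_i=\big\lceil(\Lambda/k_i^{\sigma-1})^{1/\sigma}\big\rceil,$$
where $R$ is the least positive integer for which $k_1^{\sigma-1}\ge\Lambda$. Thus $1=t_0=t_1\le\dots\le t_R$. Split the items into sets $A$ and $W$ of size at least $\lfloor m/2\rfloor$.

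ALGORITHM 3.1.

1. *Start with an empty stack. Repeat the following until the stack holds $L$ items.*
   - *If the stack is empty, push an item of $A$ that has never been pushed.*
   - *Otherwise, look for a switch from the top item to an item of $A$ that has never been pushed. Its bundles must occur in the first batch. Its interior must lie in $W$ and avoid every switch found earlier.*
   - *If there is such a switch, push its end. If there is none, pop the top item.*
2. *The stack now gives a chain. For $i=1,\dots,R$, cut out of it $k_i$ subchains with $t_i$ terminals each, all disjoint. These are the* groups *of class $i$. Every remaining item is a one-terminal group of class 0. All groups start out* open.
3. *While there are open groups, let $\Gamma$ be one in the lowest possible class $i$.*
   - *If $i<R$ and class $i$ has at most $k_{i+1}/(2\sigma)$ open groups, the* partners *of $\Gamma$ are the open groups of class $i+1$. Otherwise they are the other open groups of class $i$.*
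   - *Accept a bid from the second batch that consists of a terminal of $\Gamma$ and one terminal from each of $\sigma-1$ partners. Close these $\sigma$ groups. If there is no such bid, fail.*
4. *In each group, accept the switch bids that cover all items except the terminal used in Step 3.*

THEOREM 3.1. *For each $\sigma\ge3$ there is a constant $C$ such that the following holds. If $1\le h\le m^{1/20}$ and $n\ge C\,m^{\sigma/2}h^{1-\sigma/2}\ln(2h)$, then with high probability Algorithm 3.1 returns an exact allocation of $\mathcal U(m,n)$ in time $m^{O(h)}$.*

### 3.2 Analysis

The proof rests on the fact that switches remain available whichever items have been used.

LEMMA 3.2. *With high probability the following holds. Let $X\subseteq A$, $Y\subseteq A\setminus X$, and $W'\subseteq W$ be any sets with $|X|=L$, $|A\setminus Y|\le2L$, and $|W\setminus W'|\le2\sigma hL$. Then the first batch contains a switch from an item of $X$ to an item of $Y$ with interior in $W'$.*

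PROOF. Fix $X$, $Y$, and $W'$. For large $m$, both $Y$ and $W'$ have at least $m/5$ items. Let $F$ and $F'$ be independent, uniformly random switches of the required kind, viewed as sets of bundles.

We use Janson's inequality [9, Theorem 2.14]. Consider a family of sets in a ground set whose elements occur independently. The probability that no member occurs in full is at most $\exp(-\mu^2/2\bar\Delta)$. Here $\mu$ is the expected number of members that occur. The quantity $\bar\Delta$ is the expected number of ordered intersecting pairs that occur, including equal pairs. In our case
$$\frac{\bar\Delta}{\mu^2}\ \le\ D:=\mathbb E_F\sum_{\emptyset\ne G\subseteq F}\phi^{-|G|}\Pr_{F'}[G\subseteq F'].$$

*One term.* Suppose $G$ has $j$ bundles. Let $u$ items lie in two of them and $\lambda$ items lie in exactly one, so that $2u+\lambda=\sigma j$. Let $\rho=1$ if $G$ contains the first bundle of $F$, and $\rho=0$ otherwise.

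Each bundle of $F'$ has a left link slot, a right link slot, and $\sigma-2$ free slots. There are $\sigma!^j$ ways to assign slots to the items of the bundles of $G$. If an assignment can occur, a shared item has link slots in both of its bundles or free slots in both. Say $u_1$ shared items are links and $u_2=u-u_1$ are free.

- A shared link forces two bundles into consecutive positions, so the bundles form $j-u_1$ strings. If $\rho=1$, one string has a forced position, since only the first bundle of $F'$ meets $X$. This leaves at most $(2h)^{j-u_1-\rho}$ choices of positions.
- Given the positions, each shared free item prescribes one value of $\pi$. These values occur with probability at most $(g-u_2)!/g!\le(e/h)^{u_2}$.
- Given $\pi$, the $u+\lambda$ items of $G$ must be prescribed distinct entries of $F'$. This has probability at most $(6/m)^{u+\lambda-\rho}L^{-\rho}$.

Hence, for a constant $K$ that depends only on $\sigma$,
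$$\Pr_{F'}[G\subseteq F']\le K^jh^{j-u}m^{-(u+\lambda)}\Big(\frac m{hL}\Big)^\rho.$$
Substituting $u=(\sigma j-\lambda)/2$ gives
$$\phi^{-j}\Pr_{F'}[G\subseteq F']\le\theta^j\Big(\frac hm\Big)^{\lambda/2}\Big(\frac m{hL}\Big)^\rho,\qquad\theta=\frac K{\phi\,m^{\sigma/2}h^{\sigma/2-1}}\le\frac K{C\ln(2h)}.\tag{1}$$
We take $C$ large enough that $\theta\le1/2$, so that $\sum_{j\ge1}\theta^j\le2\theta$.

*The sum.* The positions of $G$ in $F$ split into $r$ maximal runs. The two end links of each run lie in only one bundle of $G$, so $\lambda\ge2r$. A run is determined by its start and its length. We sum (1) over four cases.

1. The terms with $\rho=0$ total at most $\sum_{r\ge1}(2h\cdot2\theta\cdot h/m)^r\le8\theta h^2/m$.
2. If $\rho=1$ and $r\ge2$, the first run contributes a factor of at most $2\theta/L\le1$. The other runs are summed as in case 1. These terms also total at most $8\theta h^2/m$.
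3. The terms with $\rho=r=1$ and $\lambda\ge3$ total at most $(2\theta/L)\sqrt{h/m}\le2\theta/(hL)$.
4. If $\rho=r=1$ and $\lambda=2$, every free item of $G$ is covered twice. So $j=2i$ is even, and the permutation of $F$ maps $I_1\cup\dots\cup I_i$ onto itself. For $i<h$ this has probability $1/\binom g{(\sigma-2)i}\le1/h$ over $F$. The expected total is therefore at most $2\theta/(hL)+\theta^{2h}/L\le3\theta/(hL)$.

Since $h^2/m\le1/(24hL)$, we get $D\le6\theta/(hL)$. So the fixed triple has no switch with probability at most
$$\exp\Big(-\frac{hL}{12\theta}\Big)\le\exp\Big(-\frac C{12K}\,hL\ln(2h)\Big).$$

*All triples.* A triple is determined by three sets of size at most $s=2\sigma hL$, and $m/s\le8h^2$. So there are at most $(em/s)^{3s}\le\exp(30\sigma hL\ln(2h))$ triples. For large $C$, the union bound is $o(1)$. □

PROOF. (of Theorem 3.1). *Step 1.* Assume the conclusion of Lemma 3.2. Suppose $L$ items are popped before the stack reaches size $L$. At that moment let $X$ be the popped items, $Y$ the items of $A$ never pushed, and $W'$ the items of $W$ in no switch found so far.

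At most $2L$ items have been pushed, so the lemma gives a switch from some $v\in X$ to $Y$ with interior in $W'$. That switch was available when $v$ was popped, which is a contradiction. So Step 1 ends within $O(L)$ iterations. Each iteration examines at most $m^{\sigma h+1}g!=m^{O(h)}$ switches. The remaining steps take polynomial time.

*Step 2.* We have $k_1\le2\Lambda^{1/(\sigma-1)}$ and $1/\phi\le m^{\sigma/2}h^{\sigma/2-1}$. So the number of terminals needed is
$$\sum_{i=1}^Rk_it_i\le\sum_{i=1}^R\big(k_i+(\Lambda k_i)^{1/\sigma}\big)=O\big(\Lambda^{1/(\sigma-1)}\big)=O\big(m^{3/4}h^{1/2}\ln m\big).$$
This is less than $L$, because $h\le m^{1/20}$. The number of items in each group is $1$ modulo $\sigma$. So the number of groups is a multiple of $\sigma$, and so is the number of open groups at all later times.

*Step 3.* We claim that $\Gamma$ always has at least $\max\{\sigma-1,\ k_i/(8\sigma)\}$ partners.

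- If the partners are in class $i+1$, at most $(\sigma-1)k_{i+1}/(2\sigma)$ groups of that class have been closed. So at least $k_{i+1}/2$ are open.
- If they are in class $i<R$, there are at least $k_{i+1}/(2\sigma)=k_i/(4\sigma)\ge2\sigma$ of them.
- If $i=R$, divisibility leaves at least $\sigma-1\ge k_R/(8\sigma)$ of them.

Each partner has at least $t_i$ terminals. So the number of bundles that would serve is at least
$$\Big(\frac{k_i}{8\sigma^2}\Big)^{\sigma-1}t_i^\sigma\ \ge\ \frac{2\ln m}\phi.$$
None of them has been examined before, since every bundle examined earlier contains a terminal of a group that is now closed. The second batch is independent of the first. So each iteration fails with probability at most $m^{-2}$, and there are at most $m$ iterations.

*Step 4.* Step 3 covers exactly one terminal of each group, and Step 4 covers the rest of the group exactly once. The allocation is therefore exact. □

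COROLLARY 3.1. *The following hold with high probability in $\mathcal U(m,n)$.*

*(a) For every constant $c>0$ and $n\ge cm^{\sigma/2}$, an exact allocation can be found in polynomial time.*

*(b) For $0<\beta\le1/20$, $\epsilon>0$, and $n\ge m^{\kappa(\beta)+\epsilon}$, one can be found in time $\exp(m^\beta)$.*

*(c) For $n\ge m^{\sigma/2}$, the reverse auction without free disposal can be approximated to a ratio $O(m^{\sigma/2-1})$ in polynomial time.*

PROOF. For (a), take $h$ to be a large constant. For (b), take $h=\lceil m^{\beta-\eta}\rceil$ with $\eta=\min\{\beta/2,\epsilon/\sigma\}$.

For (c), apply (a) to the $\lfloor m^{\sigma/2}\rfloor$ cheapest bids. With high probability their prices are at most $2m^{\sigma/2}/n$, so the allocation costs $O(m^{\sigma/2+1}/n)$. With high probability at most $m/(2\sigma)$ bids have a price below $m/(4\sigma n)$, so every exact allocation costs $\Omega(m^2/n)$. □

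## 4. CONCLUSIONS

We showed that, under sparse LWE assumptions, the worst-case hardness of clearing without free disposal [17] extends to the uniform benchmark. With uniform coefficients the hardness reaches $m^{\sigma/4-\epsilon}$ bids. With binary coefficients it reaches $m^{\sigma/2-\epsilon}$ bids, and no lower bound can go further, since $cm^{\sigma/2}$ bids can be cleared in polynomial time. Under the subexponential binary assumption, $\kappa(\beta)$ is the exact exponent of the number of bids needed in time $\exp(m^\beta)$, for $\beta\le1/20$.

Three gaps remain. We have not matched the subexponential lower bound for $\beta>1/20$. For $\sigma\ge5$ and $n\ge m^{\sigma/2}$, under Assumption B, our bounds on the best ratio for the reverse auction are $m^{\sigma/2-2-\epsilon}$ and $O(m^{\sigma/2-1})$. Finally, we do not know whether the exponent $\sigma/2$ follows from Assumption U.
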